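# A Short Complexity Proof for the Primal-dual Interior Point Algorithm for SDP With a Hyperbolic Barrier Term

Claude

*Autonomous unpublished manuscript*

**Abstract** Touil and Chikouche analyzed a feasible primal-dual interior point algorithm for semidefinite programming (SDP) whose kernel function has the barrier term $\coth t$. From a strictly feasible start within the prescribed neighborhood of the central path, it needs $\mathcal O(n^{3/4}\log\frac n\varepsilon)$ iterations with large updates and $\mathcal O(\sqrt n\log\frac n\varepsilon)$ with small updates. We give a short, self-contained proof of their theorem for the same algorithm, parameters and default step-size, with the constant $80$ in place of approximately $105.8$. In a Schur basis, an inner iteration is compared directly with a gradient step on the eigenvalues of the scaled iterate. The proof uses neither the trace inequality for exponentially convex functions nor any derivative of a matrix function.

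**Keywords** Semidefinite Programming; Primal-Dual Interior Point Methods; Hyperbolic Kernel Function; Schur Triangularization; Complexity Analysis

**2000 MR Subject Classification** 90C22; 90C51

## 1 Introduction

Semidefinite programming (SDP) asks for the minimum of a linear function over an affine section of the positive semidefinite cone. Primal-dual interior point methods (IPMs) solve it by alternately lowering a parameter $\mu$ and returning to a neighborhood of the central path. In a kernel-based IPM, one function $\psi$ of a real variable defines both the neighborhood and the search direction.

With the logarithmic kernel, the classical bound for large-update methods is $\mathcal O(n\log\frac n\varepsilon)$ [10]. Peng et al. [9] lowered it to $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ with self-regular kernels. In 2004, Bai et al. [1] simplified the analysis for linear programming by introducing eligible kernels. Their approach was carried over to SDP by Wang et al. [12] for one kernel and by El Ghami et al. [3] for the eligible class. Trigonometric barrier terms were studied in [4]. In 2022, Touil and Chikouche [11] proposed

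$$\psi(t)=\frac{t^2-1}{2\sinh^2(1)}+\coth t-\coth 1,\qquad t>0, \tag{1.1}$$

and obtained the bounds $\mathcal O(n^{3/4}\log\frac n\varepsilon)$ and $\mathcal O(\sqrt n\log\frac n\varepsilon)$ for large and small updates. Further hyperbolic kernels appear in [7].

The analysis in [11] follows the scheme of [1, 3, 9, 12], from which it takes four ingredients without proof:

1. a trace inequality for exponentially convex kernels, which rests on singular value inequalities for products [11, Proposition 3.4];
2. an estimate for the second derivative of a spectral function along noncommuting directions [11, Lemma 5.1];
3. a chain of lemmas that turns this estimate into a step-size and a decrease [11, Lemmas 5.2–5.4 and 5.6];
4. an extremal bound for the growth of the proximity when $\mu$ is updated [11, Lemma 3.7].

In this paper we prove the main result of [11], its Theorem 5.11, without these ingredients. The average of the scaled primal and dual matrices after a step is $V-\frac\alpha2\psi'(V)$. This matrix commutes with $V$, so its proximity can be estimated one eigenvalue at a time. Lemma 3.3 shows in a few lines that the true proximity exceeds it by at most a term of order $\alpha^2$. Together with Taylor's formula, this replaces the first three ingredients. The fourth is replaced by the triangle inequality in $\mathbb R^n$.

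Several ideas below are not new. The Schur basis argument in Lemma 3.3 is the one behind Fan's majorization between the real parts of the eigenvalues of a matrix and the eigenvalues of its Hermitian part [5]; Gowda [6] gives a Jordan algebra counterpart. Passing to the sum and difference of the scaled directions is standard for full-step methods [2, 10]. The point $r$ of Lemma 5.1 is adapted from the step-size rule of [1], and the final counting argument is that of [9]. Our contribution is to use the Schur basis and the convexity of $\psi(\sqrt w)$ to reduce the damped step to a scalar computation, and to estimate the update of $\mu$ directly. We know of no earlier kernel-function analysis for SDP that proceeds in this way.

Section 2 fixes the setting. Section 3 contains the inequalities for $\psi$ and the proximity function. Section 4 states the algorithm, Section 5 proves the iteration bound, and Section 6 concludes.

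We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, with inner product $\langle G,H\rangle=\operatorname{tr}(GH)$ and Frobenius norm $\|\cdot\|$. The Euclidean norm of a vector is $|\cdot|$. The eigenvalues of $M$ are $\lambda_i(M)$, and $\succeq$, $\succ$ refer to the semidefinite order.

## 2 Preliminaries

### 2.1 Matrices and Matrix Functions

If $V=\sum_j v_ju_ju_j^T\succ0$ with $u_1,\dots,u_n$ orthonormal, and $g$ is a function on $(0,\infty)$, then $g(V)=\sum_jg(v_j)u_ju_j^T$. The proximity function is

$$\Psi(V)=\operatorname{tr}\psi(V)=\sum_j\psi(v_j).$$

Besides the spectral theorem, we use Schur's triangularization theorem [8, Theorem 2.3.1]: a real matrix $M$ with real eigenvalues is orthogonally similar to an upper triangular matrix. In particular, there is an orthonormal basis $q_1,\dots,q_n$ of $\mathbb R^n$ with

$$\lambda_i(M)=q_i^TMq_i,\qquad i=1,\dots,n. \tag{2.1}$$

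### 2.2 The Central Path and the Search Direction

Let $C\in\mathbb S^n$ and $b\in\mathbb R^m$, and let $A_1,\dots,A_m\in\mathbb S^n$ be linearly independent. The primal and dual problems are

$$\min\big\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ (1\le i\le m),\ X\succeq0\big\},$$

$$\max\Big\{b^Ty:\ \sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$

A feasible triple $(X,y,S)$ is *strictly feasible* if $X,S\succ0$. The central path consists of the strictly feasible triples with $XS=\mu I$, $\mu>0$.

For a strictly feasible triple and $\mu>0$, the Nesterov–Todd scaling is

$$P=\big[X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}\big]^{-1/2},\qquad V=\frac{PXP}{\sqrt\mu}=\frac{P^{-1}SP^{-1}}{\sqrt\mu}.$$

Thus $V^2$ is similar to $XS/\mu$. With $\bar A_i=P^{-1}A_iP^{-1}/\sqrt\mu$, the search direction is defined by

$$\langle\bar A_i,D_X\rangle=0\ \ (1\le i\le m),\qquad \sum_i\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=-\psi'(V), \tag{2.2}$$

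$$\Delta X=\sqrt\mu\,P^{-1}D_XP^{-1},\qquad \Delta S=\sqrt\mu\,PD_SP. \tag{2.3}$$

System (2.2) splits $-\psi'(V)$ into its component $D_S$ in the span of the $\bar A_i$ and its orthogonal component $D_X$. It therefore has a unique solution. Put $\delta=\|\psi'(V)\|$, which is $2\sigma$ in the notation of [11]. By orthogonality,

$$\|D_X\|\le\delta,\qquad\|D_S\|\le\delta,\qquad\|D_X-D_S\|=\delta. \tag{2.4}$$

A step of size $\alpha$ preserves the linear constraints and gives

$$X_+=\sqrt\mu\,P^{-1}(V+\alpha D_X)P^{-1},\qquad S_+=\sqrt\mu\,P(V+\alpha D_S)P.$$

Hence, if $V+\alpha D_X\succ0$ and $V+\alpha D_S\succ0$, the new triple is strictly feasible, and its scaled matrix $V_+$ satisfies

$$V_+^2\ \text{ is similar to }\ (V+\alpha D_X)(V+\alpha D_S). \tag{2.5}$$

## 3 The Kernel Function and Its Properties

### 3.1 Properties of $\psi$

Put $c=1/\sinh^2(1)\approx0.724$, so that $\frac12<c<1$. Then $\psi(1)=\psi'(1)=0$ and

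$$\psi'(t)=ct-\frac1{\sinh^2t},\qquad \psi''(t)=c+\frac{2\coth t}{\sinh^2t}. \tag{3.1}$$

In particular, $\psi''$ is decreasing and larger than $c$. Let $\kappa=\psi''(1)=c(1+2\coth1)$.

**Lemma 3.1.** *The function (1.1) has the following properties.*

(i) *$\frac c2(t-1)^2\le\psi(t)\le\frac1{2c}\psi'(t)^2$ for $t>0$, and $\psi(t)\le\frac\kappa2(t-1)^2$ for $t\ge1$.*

(ii) *The function $\varphi(w)=\psi(\sqrt w)$ is convex on $(0,\infty)$, and $\varphi'(t^2)\ge-\frac14\psi''(t)$ for $t>0$.*

*Proof.* For (i), Taylor's formula at $1$ gives the two bounds involving $(t-1)^2$. Taylor's formula at $t$ gives

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\frac c2(1-t)^2\ge\psi(t)-\frac{\psi'(t)^2}{2c}.$$

For (ii), note that $2\varphi'(t^2)=c-\dfrac1{t\sinh^2t}$ is increasing in $t$. Since $1/t\le\coth t$, it is at least $-\coth t/\sinh^2t\ge-\frac12\psi''(t)$. □

### 3.2 Properties of $\Psi$

Replacing $\mu$ by $(1-\theta)\mu$ divides $V$ by $\sqrt{1-\theta}$. The next lemma bounds the effect by the same quantity $\Psi_0$ as in [11, (3.7)].

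**Lemma 3.2.** *Let $0<\theta<1$, $V\succ0$ and $\Psi(V)\le\tau$. Then*

$$\Psi\Big(\frac V{\sqrt{1-\theta}}\Big)\le\Psi_0:=\frac{\kappa}{2(1-\theta)}\Big(\theta\sqrt n+\sqrt{2\tau/c}\Big)^2. \tag{3.2}$$

*Proof.* Put $\beta=1/\sqrt{1-\theta}$. We claim that, for all $t>0$,

$$\psi(\beta t)\le\frac{\kappa\beta^2}2\Big(\theta+\sqrt{2\psi(t)/c}\Big)^2. \tag{3.3}$$

If $\beta t\le1$, then $\psi(\beta t)\le\psi(t)$, and (3.3) holds because $\kappa\beta^2\ge c$. If $\beta t>1$, then

$$0<\beta t-1=\beta\big(t-\sqrt{1-\theta}\big)\le\beta(\theta+t-1)\le\beta\Big(\theta+\sqrt{2\psi(t)/c}\Big)$$

by Lemma 3.1(i), and (3.3) follows from $\psi(\beta t)\le\frac\kappa2(\beta t-1)^2$.

Now sum (3.3) over the eigenvalues $v_j$ of $V$. Apply the triangle inequality to the vectors $(\theta,\dots,\theta)$ and $\big(\sqrt{2\psi(v_j)/c}\big)_j$, whose norms are $\theta\sqrt n$ and $\sqrt{2\Psi(V)/c}$. □

The following lemma is the only place where noncommutativity has to be dealt with.

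**Lemma 3.3.** *Let $r>0$ and let $G,H\in\mathbb S^n$ satisfy $G,H\succeq rI$. Then the eigenvalues of $GH$ are real and at least $r^2$, and*

$$\sum_i\psi\big(\sqrt{\lambda_i(GH)}\big)\le\Psi\Big(\frac{G+H}2\Big)+\frac{\psi''(r)}{16}\|G-H\|^2.$$

*Proof.* The matrix $GH$ is similar to $G^{1/2}HG^{1/2}\succeq rG\succeq r^2I$, which gives the first claim. Put $U=\frac12(G+H)$ and $N=\frac12(G-H)$. In the basis (2.1) for $GH$,

$$\lambda_i(GH)=(Gq_i)^T(Hq_i)=|Uq_i|^2-|Nq_i|^2.$$

By Lemma 3.1(ii), $\varphi'\ge-\frac14\psi''(r)$ on $[r^2,\infty)$. Therefore

$$\varphi(\lambda_i(GH))\le\varphi(|Uq_i|^2)+\tfrac14\psi''(r)|Nq_i|^2\le q_i^T\psi(U)q_i+\tfrac14\psi''(r)|Nq_i|^2.$$

The second step is Jensen's inequality for $\varphi$. Indeed, if $u_j$ are orthonormal eigenvectors of $U$, then $|Uq_i|^2$ is the average of the numbers $\lambda_j(U)^2$ with weights $(u_j^Tq_i)^2$. Summing over $i$ gives the bound $\Psi(U)+\frac14\psi''(r)\|N\|^2$, as required. □

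## 4 The Primal-dual Interior Point Algorithm

The default step-size of [11, (5.3)], written in terms of $c$ and $\delta$, is

$$\bar\alpha=\frac1{c+2(1+c+2\delta)^{3/2}}. \tag{4.1}$$

**Algorithm 1** ([11]).

> **Input:** $\tau\ge1$, $\varepsilon>0$, $\theta\in(0,1)$, and a strictly feasible $(X,y,S)$ with $\Psi(V)\le\tau$ for $\mu=1$.
>
> **while** $n\mu\ge\varepsilon$ **do** (outer iteration)
>
> > set $\mu:=(1-\theta)\mu$ and update $V$;
> >
> > **while** $\Psi(V)>\tau$ **do** (inner iteration)
> >
> > > compute $(\Delta X,\Delta y,\Delta S)$ from (2.2) and (2.3);
> > >
> > > set $(X,y,S):=(X,y,S)+\bar\alpha(\Delta X,\Delta y,\Delta S)$ and update $P$ and $V$.

The iteration bound below also holds if $\bar\alpha$ is replaced by any step-size that preserves strict feasibility and lowers $\Psi$ at least as much. As in [11], the iterations counted are the inner ones.

## 5 Complexity Result

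### 5.1 The Default Step

**Lemma 5.1.** *Define $r\in(0,1]$ by $1/\sinh^2r=c+2\delta$. Then $\bar\alpha\,\psi''(r)\le1$ and $V\succeq(r+\bar\alpha\delta)I$.*

*Proof.* Since $\coth^2r=1+c+2\delta$, formula (3.1) gives $\psi''(r)\le1/\bar\alpha$. It also gives $\psi'(r)=cr-c-2\delta\le-2\delta$. As $\psi''$ is decreasing, every eigenvalue $v$ of $V$ satisfies

$$\psi'(r+\bar\alpha\delta)\le\psi'(r)+\psi''(r)\,\bar\alpha\delta\le-\delta\le\psi'(v).$$

Since $\psi'$ is strictly increasing, $v\ge r+\bar\alpha\delta$. □

### 5.2 Decrease of $\Psi$ in an Inner Iteration

**Theorem 5.2.** *Let $(X,y,S)$ be strictly feasible and let $0<\alpha\le\bar\alpha$. Then the step of size $\alpha$ gives a strictly feasible triple, and*

$$\Psi(V_+)\le\Psi(V)-\tfrac5{16}\alpha\delta^2. \tag{5.1}$$

*If moreover $\Psi(V)\ge1$ and $\alpha=\bar\alpha$, then*

$$\Psi(V_+)\le\Psi(V)-\tfrac1{60}\Psi(V)^{1/4}. \tag{5.2}$$

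*Proof.* Let $G=V+\alpha D_X$ and $H=V+\alpha D_S$. By (2.4) and Lemma 5.1 we have $G,H\succeq rI$, which proves strict feasibility. Also $\frac12(G+H)=V-\frac\alpha2\psi'(V)$ and $\|G-H\|=\alpha\delta$. Hence (2.5) and Lemma 3.3 give

$$\Psi(V_+)\le\sum_j\psi\Big(v_j-\frac\alpha2\psi'(v_j)\Big)+\frac{\psi''(r)}{16}\alpha^2\delta^2,$$

where the $v_j$ are the eigenvalues of $V$. Both $v_j$ and $v_j-\frac\alpha2\psi'(v_j)$ lie in $[r,\infty)$, where $\psi''\le\psi''(r)$. By Taylor's formula,

$$\psi\Big(v_j-\frac\alpha2\psi'(v_j)\Big)\le\psi(v_j)-\frac\alpha2\psi'(v_j)^2+\frac{\psi''(r)}8\alpha^2\psi'(v_j)^2.$$

Summing over $j$ and using $\alpha\psi''(r)\le1$, we obtain

$$\Psi(V_+)-\Psi(V)\le\Big(-\frac12+\frac18+\frac1{16}\Big)\alpha\delta^2,$$

which is (5.1).

Now let $\Psi(V)\ge1$. Lemma 3.1(i) gives $\delta^2\ge2c\,\Psi(V)\ge\Psi(V)\ge1$. Thus $1+c+2\delta\le4\delta$, and $1/\bar\alpha\le17\delta^{3/2}$ by (4.1). It follows that

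$$\tfrac5{16}\bar\alpha\delta^2\ge\tfrac5{272}\delta^{1/2}\ge\tfrac1{60}\Psi(V)^{1/4}.\qquad\square$$

### 5.3 Iteration Complexity

**Theorem 5.3.** *Let $\tau\ge1$, $0<\theta<1$ and $0<\varepsilon<n$, and let $\Psi_0$ be given by (3.2). Start Algorithm 1 at a strictly feasible triple with $\Psi(V)\le\tau$ for $\mu=1$. Then it stops at a strictly feasible triple with $n\mu<\varepsilon$ and $\Psi(V)\le\tau$ after at most*

$$80\,\Psi_0^{3/4}\Big\lceil\frac1\theta\log\frac n\varepsilon\Big\rceil$$

*inner iterations in total.*

*Proof.* Each inner iteration starts with $\Psi(V)>\tau\ge1$, so Theorem 5.2 applies. By (5.2) and the concavity of $x^{3/4}$,

$$\Psi(V_+)^{3/4}\le\Psi(V)^{3/4}+\tfrac34\Psi(V)^{-1/4}\big(\Psi(V_+)-\Psi(V)\big)\le\Psi(V)^{3/4}-\tfrac1{80}.$$

By Lemma 3.2, each inner loop starts with $\Psi(V)\le\Psi_0$. Since $\Psi\ge0$, the loop ends after at most $80\Psi_0^{3/4}$ steps. After $k\ge1$ outer iterations we have $n\mu=n(1-\theta)^k<ne^{-k\theta}$. Hence there are at most $\lceil\frac1\theta\log\frac n\varepsilon\rceil$ outer iterations. □

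The bound in [11, Theorem 5.11] is $\lceil K_{\max}\Psi_0^{3/4}\rceil\lceil\frac1\theta\log\frac n\varepsilon\rceil$, with the same $\Psi_0$ and

$$K_{\max}=\frac{8+16\big(\sqrt2\sinh(1)+(4+\sqrt2\sinh(1))\sinh^2(1)\big)^{3/2}}{3\sinh^{5/2}(1)}\approx105.8.$$

Theorem 5.3 therefore implies it.

For large updates, with $\theta\in(0,1)$ fixed and $\tau=\mathcal O(n)$, formula (3.2) gives $\Psi_0=\mathcal O(n)$. The bound is then $\mathcal O(n^{3/4}\log\frac n\varepsilon)$.

For small updates, with $\theta=\Theta(1/\sqrt n)$ bounded away from $1$ and $\tau=\mathcal O(1)$, it gives $\Psi_0=\mathcal O(1)$. The bound is then $\mathcal O(\sqrt n\log\frac n\varepsilon)$.

## 6 Conclusions and Future Works

We have proved the complexity theorem of Touil and Chikouche from Schur's triangularization, Jensen's inequality and calculus in one variable. The algorithm is unchanged, so we have not repeated the numerical tests of [11].

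The decrease estimate depends little on the form of (1.1). Let $\psi$ be any twice continuously differentiable kernel with $\psi(1)=\psi'(1)=0$ and $\psi(0^+)=\infty$. Suppose that $\psi''$ is positive and nonincreasing and that $|\psi'(t)|\le t\psi''(t)$ for all $t>0$. Then $\varphi$ is convex and $\varphi'(t^2)\ge-\frac12\psi''(t)$, so Lemma 3.3 holds with $8$ in place of $16$. Define $r$ by $\psi'(r)=-2\delta$ and take $\bar\alpha=1/\psi''(r)$. The proofs of Lemma 5.1 and (5.1) then give the decrease $\frac14\alpha\delta^2=\alpha\sigma^2$ for $0<\alpha\le\bar\alpha$, which is the estimate of the usual scheme [1, 3].

A natural next step is to carry the argument over to symmetric cones, where the majorization inequality of [6] could take the place of the Schur basis.

## References

[1] Bai, Y.Q., El Ghami, M., Roos, C. A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM J. Optim.*, 15(1): 101–128 (2004)

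[2] de Klerk, E. Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications. Kluwer, Dordrecht, 2002

[3] El Ghami, M., Bai, Y.Q., Roos, C. Kernel-function based algorithms for semidefinite optimization. *RAIRO-Oper. Res.*, 43(2): 189–199 (2009)

[4] El Ghami, M., Guennoun, Z.A., Bouali, S., Steihaug, T. Interior-point methods for linear optimization based on a kernel function with a trigonometric barrier term. *J. Comput. Appl. Math.*, 236: 3613–3623 (2012)

[5] Fan, K. On a theorem of Weyl concerning eigenvalues of linear transformations II. *Proc. Natl. Acad. Sci. USA*, 36: 31–35 (1950)

[6] Gowda, M.S. A Hölder type inequality and an interpolation theorem in Euclidean Jordan algebras. arXiv:1809.05417 (2018)

[7] Guerdouh, S., Chikouche, W., Touil, I., Yassine, A. Complexity of primal-dual interior-point algorithm for linear programming based on a new class of kernel functions. *Kybernetika*, 59(6): 827–860 (2023)

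[8] Horn, R.A., Johnson, C.R. Matrix Analysis, 2nd ed. Cambridge University Press, Cambridge, 2013

[9] Peng, J., Roos, C., Terlaky, T. Self-regular functions and new search directions for linear and semidefinite optimization. *Math. Program.*, 93: 129–171 (2002)

[10] Roos, C., Terlaky, T., Vial, J.Ph. Theory and Algorithms for Linear Optimization: An Interior Point Approach. Wiley, Chichester, 1997

[11] Touil, I., Chikouche, W. Novel kernel function with a hyperbolic barrier term to primal-dual interior point algorithm for SDP problems. *Acta Math. Appl. Sin. Engl. Ser.*, 38(1): 44–67 (2022)

[12] Wang, G.Q., Bai, Y.Q., Roos, C. Primal-dual interior-point algorithms for semidefinite optimization based on a simple kernel function. *J. Math. Model. Algor.*, 4: 409–433 (2005)
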